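# How Many Iterations Does SHALE Need? A Square-Root Law for Guaranteed Display Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

SHALE computes allocation plans for guaranteed display advertising by alternating between supply and demand duals. Its convergence theorem allows a number of iterations linear in the number $n$ of contracts before every contract is within $\varepsilon$ of its demand or has reached its penalty. We ask whether the factor $n$ is real.

When priorities are comparable and penalties are at most a constant multiple of them, it is not. The worst case is then $n^{1/2+o(1)}/\varepsilon$ iterations, and exactly $\Theta(\sqrt n/\varepsilon)$ when contention is bounded. If the demands also lie in a polynomial range, $n^{o(1)}/\varepsilon^2$ iterations suffice. When priorities may be far apart, the linear bound is tight. All of these bounds are for the unmodified algorithm.

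## 1. Introduction

A publisher that sells guaranteed display advertising makes a separate promise to each advertiser. A plan that is accurate on average can still fail a small contract badly, so a solver should be judged by its worst contract.

Bharadwaj et al. [4] analyze their solver, SHALE, in this way. They show that within $nR/\varepsilon$ iterations every contract is projected to receive a $1-\varepsilon$ fraction of its demand, unless its dual has reached its penalty. Here $R$ is the largest ratio of a contract's penalty to its priority. Their proof charges each iteration to one contract, and so allows the contracts to take turns holding up the algorithm. Their experiments need only ten or twenty iterations.

In this paper, we ask whether contracts really can take turns. A shortage can travel through the graph like a wave, delaying one contract after another. We show that such a wave must spread out as it travels, and we determine how quickly.

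- With comparable priorities and bounded $R$, SHALE needs at most $n^{1/2+o(1)}/\varepsilon$ iterations, and $O(\sqrt n/\varepsilon)$ if contention is bounded. The guarantee also holds at every later iteration.
- The square root is necessary, even when all priorities are equal and all penalties are equal.
- Such slow instances need demands of very different sizes. For demands in a polynomial range, $n^{o(1)}/\varepsilon^2$ iterations suffice.
- With just two widely separated priority values, $\Omega(nR/\varepsilon)$ iterations may be needed.

### 1.1 Related Work

Compact allocation plans were introduced by Vee et al. [13]. Stage One of SHALE is a capped form of alternating dual ascent for quadratically regularized transport, studied by Blondel et al. [5] and Lorenz et al. [11]. González-Sanz et al. [9] prove linear convergence of that method, with constants that depend on the instance. Peyré [12] and Wang [14] give $O(1/t)$ rates for iterated Bregman projections and for Sinkhorn's algorithm. Agrawal et al. [1] bound the number of rounds for a different allocation rule. The last three results measure aggregate error, in which a small contract may be invisible. For the worst relative shortfall of SHALE, the best earlier bound we know is the one in [4].

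Our analysis is closer to work on averaged iterations of nonexpansive maps. Their residual is $O(1/\sqrt t)$ in every normed space [3, 7], and this is sharp [6]. Those results do not apply to SHALE, which is not averaged.

We borrow two ideas. Comparing a trajectory at two times against a concave penalty is the doubling of variables used for viscosity solutions [10]. The square root is suggested by Aldous and Shepp [2], who show that the absorption time of a continuous-time chain with $n$ transient states has standard deviation at least $1/\sqrt n$ times its mean. The tail bounds we use are only those of Markov and Chebyshev [8].

## 2. Problem Statement

### 2.1 Optimal Allocation

We use the model of [4]. A bipartite graph joins impressions $i$, with supply $s_i>0$, to the $n$ contracts $j$ for which they are eligible. Neighborhoods are written $\Gamma(i)$ and $\Gamma(j)$.

Contract $j$ has demand $d_j>0$, priority $V_j>0$ and penalty $p_j\ge0$. Its eligible supply is $S_j=\sum_{i\in\Gamma(j)}s_i$ and its target is $\theta_j=d_j/S_j$. We assume $\theta_j\le1$. The problem is

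$$
\begin{aligned}
\text{Minimize}\quad&\tfrac12\sum_{j,\ i\in\Gamma(j)}s_i\frac{V_j}{\theta_j}(x_{ij}-\theta_j)^2+\sum_jp_ju_j\\
\text{s.t.}\quad&\sum_{i\in\Gamma(j)}s_ix_{ij}+u_j\ge d_j,\qquad\sum_{j\in\Gamma(i)}x_{ij}\le1,\qquad x,u\ge0 .
\end{aligned}
$$

Besides $R=\max_jp_j/V_j$, our bounds use

$$
\rho=\frac{\max_j(V_j+p_j)}{\min_jV_j},\qquad
K=\max\Big\{1,\ \max_i\sum_{j\in\Gamma(i)}\theta_j\Big\},\qquad
\Lambda=\frac{\sum_jd_j/V_j}{\min_jd_j/V_j}.
$$

For equal priorities, $\rho=1+R$. The *contention* $K$ is at most $n$. It is the worst-case version of the average supply contention measured in [4].

### 2.2 Approximate Delivery

Let $g_{ij}(z)=\max\{0,\theta_j(1+z/V_j)\}$. Stage One of SHALE starts from $\alpha^0=0$ and repeats two steps.

1. For each impression $i$, let $\beta_i^t$ be the least $\beta\ge0$ with $\sum_{j\in\Gamma(i)}g_{ij}(\alpha_j^t-\beta)\le1$.
2. For each contract $j$, solve $\sum_{i\in\Gamma(j)}s_ig_{ij}(\alpha-\beta_i^t)=d_j$ and set $\alpha_j^{t+1}=\min\{\alpha,p_j\}$.

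The projected delivery is $d_j(\alpha^t)=\sum_{i\in\Gamma(j)}s_ig_{ij}(\alpha_j^t-\beta_i^t)$. As in [4], $\alpha^t$ produces an *$\varepsilon$-approximate delivery* if every $j$ has $\alpha_j^t=p_j$ or $d_j(\alpha^t)\ge(1-\varepsilon)d_j$. Throughout, $0<\varepsilon\le1/2$.

## 3. Algorithms

### 3.1 Stage One in normalized form

Scaling all priorities and penalties by one constant only rescales the duals, so assume $\min_jV_j=1$. Put $a_j^t=V_j+\alpha_j^t$ and $w_j=\theta_j/V_j$. Let $\mathbb E_j$ denote the average over $i\in\Gamma(j)$ with weights $s_i/S_j$. The two steps become

$$
\beta_i^t=\min\Big\{\beta\ge0:\sum_{j\in\Gamma(i)}w_j(a_j^t-\beta)_+\le1\Big\},
$$

$$
a_j^{t+1}=\min\{V_j+p_j,\ z\},\quad\text{where }\ \mathbb E_j(z-\beta_i^t)_+=V_j .
$$

The relative delivery is $d_j(\alpha^t)/d_j=\mathbb E_j(a_j^t-\beta_i^t)_+/V_j$.

Both steps preserve order, and adding $c\ge0$ to all inputs raises each output by at most $c$. Since $a^1\ge a^0$, the sequences $a^t$ and $\beta^t$ are nondecreasing. Their entries lie in $[0,\rho]$, and for $r\le t$,

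$$
\max_j(a_j^{t+1}-a_j^{r+1})\le\max_i(\beta_i^t-\beta_i^r)\le\max_j(a_j^t-a_j^r).\tag{1}
$$

Call $v_j^t=a_j^{t+1}-a_j^t$ the *speed* of contract $j$, and let $M(t)=\max_jv_j^t$. By (1), $M$ is nonincreasing.

**Lemma 1.** *If $M(T)\le\varepsilon$, then $\alpha^t$ produces an $\varepsilon$-approximate delivery for every $t>T$.*

*Proof.* If $\alpha_j^t<p_j$, then $\mathbb E_j(a_j^t-\beta_i^{t-1})_+=V_j\ge1$. By (1), $\beta_i^t-\beta_i^{t-1}\le\varepsilon$ for all $i$. Hence the relative delivery is at least $1-\varepsilon$. ∎

### 3.2 Averaged iteration

The main idea is clearest for an iteration in which every coordinate keeps half of its old value.

**Proposition 1.** *Let $f:\mathbb R^n\to\mathbb R^n$ be nonexpansive in the sup norm, and let $z^{t+1}=\frac12(z^t+f(z^t))$. Suppose each coordinate of $z^t$ is nondecreasing and rises by at most $P$ in total. Then, for $T\ge1$,*

$$\|z^{T+1}-z^T\|_\infty\le 6P\sqrt n/T .$$

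The hypothesis holds, for example, if $f$ preserves order, $z^0\le f(z^0)$, and $f$ has a fixed point between $z^0$ and $z^0+P\mathbf 1$. Once $T$ is a large multiple of $n$, the bound improves on both the general rate $P/\sqrt T$ and the counting bound $nP/T$.

*Proof.* Let $\varepsilon>0$ be the left side, and write $v_j^t=z_j^{t+1}-z_j^t$. For $\tau\in[\varepsilon/2,\varepsilon)$, put

$$X_j(r,t)=z_j^t-z_j^r-\tau(t-r),\qquad A(r)=\max_{j,\ t\ge r}X_j(r,t).$$

The iteration map is nonexpansive, so $A$ is nonincreasing, and $0<A(r)\le P$ for $r\le T$.

Fix $r<T$, and choose $j,t$ with $X_j(r+1,t+1)=A(r+1)$. Then $t>r$.- Since $X_j(r+2,t+1)\le A(r+1)$, we have $v_j^{r+1}\ge\tau$.
- If $v_j^r\ge\tau$, then $A(r)\ge X_j(r,t+1)=A(r+1)+v_j^r-\tau$.
- If $v_j^r<\tau$, then $X_j(r,t)=X_j(r+1,t)-(\tau-v_j^r)\le A(r)-(\tau-v_j^r)$. Averaging also gives $A(r+1)\le\frac12(A(r)+X_j(r,t))$.

In both cases, $A(r)-A(r+1)\ge\frac12|v_j^r-\tau|$.

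Let $N_r$ count the coordinates with $v_j^{r+1}\ge\varepsilon/2$, so that $\sum_rN_r\le2nP/\varepsilon$. A uniformly random $\tau$ has expected distance at least $\varepsilon/(8N_r)$ from any $N_r$ given points. By Cauchy–Schwarz,

$$P\ge\sum_{r<T}\frac{\varepsilon}{16N_r}\ge\frac{\varepsilon^2T^2}{32nP}.\qquad∎$$

The number $A(r)$ measures the height of the wave above speed $\tau$. Preserving that height at every $\tau$ requires many coordinates to move at once, and each coordinate can move for only a limited time.

### 3.3 SHALE

SHALE has no built-in averaging. However, a contract contributes weight $w_j$ to the price of each impression it holds, so its old dual does enter its own update.

This feedback can be very small, for two reasons. Many contracts may be moving together, which uses up their total movement. Or the competing weight may grow as we trace the wave backward in time, which cannot continue for long. Accounting for both gives our main theorem, proved in the appendix.

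**Theorem 1.** *Let $m\ge1$ be an integer. Then $\alpha^t$ produces an $\varepsilon$-approximate delivery for every*

$$t\ \ge\ 50\,m\,(8\rho)^{m/2}(K\rho)^{1/(2m)}\,\frac{\rho\sqrt n}{\varepsilon}.$$

Taking $m=1$ gives $O(\rho^2\sqrt{Kn}/\varepsilon)$. For bounded $\rho$ and arbitrary contention, taking $m=\lceil\sqrt{\log(2n)}\rceil$ gives $\sqrt n\,e^{O(\sqrt{\log n})}/\varepsilon$. Neither bound depends on the number of impressions or on the range of the demands.

If the range of the demands is moderate, we can do much better. Traced backward in time, a wave that keeps its height must occupy more and more demand.

**Theorem 2.** *Let $m\ge1$ be an integer. Then $\alpha^t$ produces an $\varepsilon$-approximate delivery for every*

$$t\ \ge\ m\,(8\rho)^{m+3}\Lambda^{1/m}/\varepsilon^2 .$$

For bounded $\rho$, this gives $e^{O(\sqrt{\log\Lambda})}/\varepsilon^2$ iterations. When $\Lambda$ is polynomial in $n$, that is $n^{o(1)}/\varepsilon^2$.

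## 4. Hard Instances

The following bounds hold for every iterate up to the stated time, so no stopping rule avoids them. Their proofs are in the appendix.

### 4.1 Equal priorities

**Theorem 3.** *Let $n\ge256$, $1\le R\le\sqrt n$ and $\varepsilon\le1/8$. There is an instance with $n$ contracts, $K\le2$, and $V_j=1$, $p_j=R$ for all $j$, on which no $\alpha^t$ with $t\le R\sqrt n/(128\varepsilon)$ produces an $\varepsilon$-approximate delivery.*

The instance is a chain of layers, each with far less supply than the one before. The first layer is slightly oversold, and its rising price is passed down the chain. Wider layers keep the wave sharper but leave room for fewer layers. Balancing these effects gives $\sqrt n$.

For bounded $\rho$ and $K$, Theorems 1 and 3 match up to a constant factor. Theorem 2 shows that, for fixed $R$ and $\varepsilon$, any such example needs a superpolynomial range of demands.

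### 4.2 Separated priorities

**Theorem 4.** *Let $n\ge6$, $R\ge1$ and $\varepsilon\le1/4$. There is an instance with $n$ contracts, $K\le2$, $\max_jp_j/V_j=R$, and two priority values whose ratio is at most $4nR$, on which no $\alpha^t$ with $t<nR/(16\varepsilon)$ produces an $\varepsilon$-approximate delivery.*

Here a high-priority contract raises its dual at a rate that is negligible on its own scale. As it does so, it pushes low-priority contracts to their penalties one at a time. Thus the bound of [4] is tight in terms of $n$, $R$ and $\varepsilon$ alone, and Theorem 1 needs its dependence on the spread of priorities.

## 5. Conclusion

The worst-case iteration count of SHALE is linear in $n$ when priorities are unrestricted. It grows like $\sqrt n$ when $\rho$ and contention are bounded, and it is subpolynomial for bounded $\rho$ and fixed $\varepsilon$ when demands lie in a polynomial range.

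Some gaps remain. For bounded contention, our bounds leave the dependence on $\rho$ between linear and quadratic. For unbounded contention, they differ by $e^{O(\sqrt{\log n})}$. We do not know whether Theorem 2 can be improved to $\mathrm{polylog}(\Lambda)/\varepsilon$. Like the theorem of [4], our results concern Stage One started from zero, and they do not cover arbitrary warm starts.

## Appendix

For both upper bounds, we suppose that $M(T)>\varepsilon$ and bound $T$. Lemma 1 then gives the result.

Let $\psi$ be an increasing function with $\psi(0)=0$ and $\psi(1)\le\varepsilon/2$ that eventually exceeds $\rho$. For $r\le t$, define

$$X_j(r,t)=a_j^t-a_j^r-\psi(t-r),\qquad Y_i(r,t)=\beta_i^t-\beta_i^r-\psi(t-r),$$

and let $A(r)=\max_{j,\ t\ge r}X_j(r,t)$. By (1),

$$A(r+1)\le\max_{i,\ t\ge r}Y_i(r,t)\le A(r)\le\rho .\tag{2}$$

For $r\le T$, we also have $A(r)\ge M(r)-\psi(1)>\varepsilon/2$.

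Fix $r_0\le T$. For $r_0\le r\le t$, define the *slacks*

$$\bar X_j(r,t)=A(r_0)-X_j(r,t),\qquad\bar Y_i(r,t)=A(r_0)-Y_i(r,t).$$

They are nonnegative by (2). A slack of at most $\varepsilon/2$ forces the corresponding $X$ or $Y$ to be positive. In that case $t>r$, and the variable strictly increases between the two times.

Finally, let $J_i^t=\{j\in\Gamma(i):a_j^t>\beta_i^t\}$ and $W_i^t=\sum_{j\in J_i^t}w_j$.

**Lemma 2.** *Let $r_0\le r\le t$.*

*(a) If $\bar Y_i(r,t)\le\varepsilon/2$, then $1/\rho\le W_i^t\le K$ and*

$$W_i^t\,\bar Y_i(r,t)\ \ge\sum_{j\in J_i^t}w_j\bar X_j(r,t)+\sum_{j\in\Gamma(i)\setminus J_i^t}w_j(a_j^r-\beta_i^r)_+ .$$

*(b) If $\bar X_j(r+1,t+1)\le\eta$, where $0<\eta\le\varepsilon/2$, then the impressions $i\in\Gamma(j)$ satisfying*

$$a_j^{r+1}-\beta_i^r\ge\tfrac12\quad\text{and}\quad\bar Y_i(r,t)\le4\rho\eta$$

*have total supply at least $S_j/(4\rho)$.*

*Proof.* (a) Since $\beta_i^t>0$, we have $\sum_{j\in J_i^t}w_j(a_j^t-\beta_i^t)=1$. Hence $W_i^t\ge1/\rho$. Also $W_i^t\le K$, because $w_j\le\theta_j$. At time $r$,

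$$\sum_{j\in J_i^t}w_j(a_j^r-\beta_i^r)+\sum_{j\in\Gamma(i)\setminus J_i^t}w_j(a_j^r-\beta_i^r)_+\le1 .$$

Subtract this from the equality at time $t$, and use $X_j-Y_i=\bar Y_i-\bar X_j$.

(b) Since $a_j^{r+1}<a_j^{t+1}$, contract $j$ is below its cap at time $r+1$. Let $I=\{i\in\Gamma(j):a_j^{r+1}>\beta_i^r\}$. Then

$$\mathbb E_j\big[\mathbf 1_I(a_j^{r+1}-\beta_i^r)\big]=V_j\ge\mathbb E_j\big[\mathbf 1_I(a_j^{t+1}-\beta_i^t)\big].$$

It follows that $\mathbb E_j[\mathbf 1_I\bar Y_i(r,t)]\le\eta$. So the impressions of $I$ with slack above $4\rho\eta$ have supply at most $S_j/(4\rho)$.

The gaps $(a_j^{r+1}-\beta_i^r)_+$ are at most $\rho$ and have mean $V_j\ge1$. So the impressions with gap at least $1/2$ have supply at least $S_j/(2\rho)$. Subtracting gives the claim. ∎

**Proof of Theorem 1.** Take $\psi(h)=\tau h$ with $\tau\in[\varepsilon/4,\varepsilon/2]$. Let $F(r)=\{j:v_j^r\ge\varepsilon/8\}$. These sets do not depend on $\tau$, they are nonempty for $r\le T$, and

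$$\sum_r|F(r)|\le8n\rho/\varepsilon .\tag{3}$$

Consider a window of times from $r_0$ to $r_0+m+1\le T$. Put

$$\lambda=(K\rho)^{1/m},\qquad N=\sum_{r=r_0+1}^{r_0+m}|F(r)|,\qquad\delta=\frac{\varepsilon}{32(8\rho)^m\lambda N}.$$

For $0\le\ell\le m$, put $\Omega_\ell=\lambda^\ell/\rho$ and $\eta_\ell=(8\rho)^\ell\delta$. Thus $\Omega_m=K$ and $\eta_\ell\le\varepsilon/32$.

*Claim.* If $A(r_0)-A(r_0+m+1)\le\delta$, then for some $\ell<m$ the following holds with $r=r_0+m-\ell-1$ and $\tilde w_j=\min\{w_j,\Omega_\ell\}$:

$$\sum_{j\in F(r+1)}\tilde w_j\,\mathbf 1\big\{\tilde w_j|v_j^r-\tau|\le\eta_{\ell+1}\Omega_{\ell+1}\big\}\ \ge\ \Omega_\ell/2 .\tag{4}$$

To prove this, say that level $\ell$ is *reached* if some $i$ and $t'$ satisfy $\bar Y_i(r_0+m-\ell,t')\le\eta_\ell$ and $W_i^{t'}\ge\Omega_\ell$. Level 0 is reached by (2) and Lemma 2(a). Let $\ell$ be the largest level reached among $0,\dots,m-1$, and write its pair of times as $(r+1,t+1)$.

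By Lemma 2(a) and Markov's inequality, the contracts with $\bar X_j(r+1,t+1)\le2\eta_\ell$ have total weight at least $\Omega_\ell/2$. The same is true of their truncated weights $\tilde w_j$. It suffices to show that each such $j$ is counted in (4). Note that $t>r$.

First,

$$0\le\bar X_j(r+2,t+1)=\bar X_j(r+1,t+1)+v_j^{r+1}-\tau .$$

So $v_j^{r+1}\ge\tau-2\eta_\ell\ge\varepsilon/8$, and $j\in F(r+1)$.

Suppose $v_j^r\ge\tau$. From $\bar X_j(r,t+1)\ge0$ we get $v_j^r-\tau\le2\eta_\ell$. Hence $\tilde w_j|v_j^r-\tau|\le2\eta_\ell\Omega_\ell\le\eta_{\ell+1}\Omega_{\ell+1}$.

Suppose instead that $v_j^r<\tau$. Lemma 2(b) gives $i'\in\Gamma(j)$ with $a_j^{r+1}-\beta_{i'}^r\ge1/2$ and $\bar Y_{i'}(r,t)\le\eta_{\ell+1}$. We have $W_{i'}^t\le\Omega_{\ell+1}$, either by maximality of $\ell$ or because $\Omega_m=K$. Moreover,

$$\bar X_j(r,t)=\bar X_j(r+1,t)+\tau-v_j^r\ge\tau-v_j^r,\qquad a_j^r-\beta_{i'}^r\ge\tfrac12-v_j^r\ge\tau-v_j^r .$$

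Whether or not $j$ belongs to $J_{i'}^t$, Lemma 2(a) now gives $w_j(\tau-v_j^r)\le\eta_{\ell+1}\Omega_{\ell+1}$. This proves the claim.

For fixed $\ell$, each summand of (4) has integral $2\eta_{\ell+1}\Omega_{\ell+1}$ over $\tau\in\mathbb R$. So (4) holds on a set of $\tau$ of measure at most $4|F(r+1)|\eta_m\lambda$. The union over $\ell$ has measure at most $4N\eta_m\lambda=\varepsilon/8$, which is half of the range of $\tau$. Therefore, for uniformly random $\tau$, the expected drop of $A$ across the window is at least $\delta/2$.

Sum over $Q=\lfloor T/(m+1)\rfloor$ consecutive windows. The total drop is at most $\rho$. By (3) and Cauchy–Schwarz,

$$\rho\ \ge\ \frac{\varepsilon}{64(8\rho)^m\lambda}\cdot\frac{Q^2}{8n\rho/\varepsilon}.$$

Thus $Q\le23B$, where $B=(8\rho)^{m/2}\lambda^{1/2}\rho\sqrt n/\varepsilon\ge1$. Hence $T<24(m+1)B$. Since $50mB-1\ge24(m+1)B$, Lemma 1 finishes the proof. ∎

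**Proof of Theorem 2.** Take $\psi(h)=2\rho(1-e^{-\varepsilon h/(4\rho)})$. Its increments are at most $\varepsilon/2$. If $h\ge1$ and $\psi(h)<\rho$, then $e^{-\varepsilon h/(4\rho)}>1/2$, and so

$$2\psi(h)-\psi(h-1)-\psi(h+1)\ \ge\ c:=\frac{\varepsilon^2}{16\rho}.$$

For a set $U$ of contracts, let $\operatorname{vol}(U)=\sum_{j\in U}w_jS_j=\sum_{j\in U}d_j/V_j$.

*Claim.* Let $r_0\le r\le t$ and $0<\eta\le c/(8\rho)$. Put

$$U=\{j:\bar X_j(r+1,t+1)\le\eta\},\qquad U'=\{j:\bar X_j(r,t)\le8\rho\eta\}.$$

Then $\operatorname{vol}(U')\ge c\,\operatorname{vol}(U)/(64\rho^2\eta)$.

To prove this, fix $j\in U$. Since $X_j(r+1,t+1)>0$, we have $t>r$ and $\psi(t-r)<\rho$. The terms involving $a_j$ cancel in the following comparison:

$$\bar X_j(r,t)+\bar X_j(r+1,t+1)\ \ge\ c+\bar X_j(r,t+1)+\bar X_j(r+1,t)\ \ge\ c .$$

Hence $\bar X_j(r,t)\ge c/2$. Also, $\bar X_j(r,t+1)\ge0$ gives $v_j^r\le\varepsilon/2+\eta$.

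Let $I_j$ be the set of impressions given by Lemma 2(b). Every $i\in I_j$ has $a_j^r-\beta_i^r\ge\frac12-v_j^r\ge c/2$. So for each $i$ in $I=\bigcup_{j\in U}I_j$, Lemma 2(a) gives

$$4\rho\eta\,W_i^t\ \ge\ \frac c2\sum_{j\in U:\ i\in I_j}w_j .$$

Multiply by $s_i$ and sum over $i\in I$ to get

$$4\rho\eta\sum_{i\in I}s_iW_i^t\ \ge\ \frac{c}{8\rho}\operatorname{vol}(U).$$

On the other hand, Lemma 2(a) and Markov's inequality show that $U'\cap\Gamma(i)$ has weight at least $W_i^t/2$ for each $i\in I$. Thus $\operatorname{vol}(U')\ge\frac12\sum_{i\in I}s_iW_i^t$, and the claim follows.

Now put $\delta=c/(2(8\rho)^{m+1}\Lambda^{1/m})$. Suppose $r_0+m\le T$ and $A(r_0)-A(r_0+m)\le\delta$. Then some $j$ and $t$ satisfy $\bar X_j(r_0+m,t)\le\delta$.

Apply the claim $m$ times, stepping backward in time, with $\eta=\delta,\ 8\rho\delta,\ \dots,\ (8\rho)^{m-1}\delta$. Each application multiplies the volume by at least $2\Lambda^{1/m}$. We started from a nonempty set, so this contradicts the definition of $\Lambda$.

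Therefore $A$ drops by more than $\delta$ in every $m$ steps, and $T<m(\rho/\delta+1)$. Since $2m\rho/\delta=m(8\rho)^{m+3}\Lambda^{1/m}/\varepsilon^2$ and $\rho/\delta\ge2$, Lemma 1 finishes the proof. ∎

**A remark on both lower bounds.** We specify supplies and targets, and set $d_j=\theta_jS_j$. Unused contracts are given private impressions and never move.

The normalized iteration of Section 3.1 is continuous in the targets, the penalties and the proportions $s_i/S_j$, even where some of these are zero. This is because each step inverts a function that is strictly monotone wherever it is positive. The condition that some contract is below its cap, with relative delivery less than $1-\varepsilon$, is open.

Our instances have a small parameter $\gamma>0$, and only finitely many iterations matter. It therefore suffices to verify this condition in the limit $\gamma=0$.

**Proof of Theorem 3.** Let $\Delta=\lfloor R/(2\varepsilon)\rfloor\ge4$ and $\sigma=R/\Delta\in[2\varepsilon,4\varepsilon]$. Choose $D$ and $\mu$ as follows.

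- If $\Delta\ge8\sqrt n$, take $D=2$ and $\mu=8\sqrt n/\Delta$.
- Otherwise, take $D=\lceil8\sqrt n/\Delta\rceil$ and $\mu=1$.

In both cases $D\ge2$ and $\sigma\le\mu\le1$. Put $L=\lfloor(n-1)/D\rfloor-1$ and $q=\mu(1-1/D)$.

There are layers $0,\dots,L$, each containing $D$ contracts with target $1/D$. The impressions are as follows.

- Layer 0 has a *home* impression of supply 1. It is eligible for that layer and for one extra contract with target $\sigma/(1-\sigma)$.
- Each layer $k\ge1$ has a home impression of supply $(1-\mu)\gamma^k$, eligible for that layer only. We omit it if $\mu=1$.
- Each contract in layer $k\ge1$ has a *link* impression of supply $\mu\gamma^k$. The link of the $e$-th contract is eligible for that contract and for every contract of layer $k-1$ except the $e$-th.

The contention is $1/(1-\sigma)\le2$ at the home of layer 0, and 1 at the other homes and links.

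In the limit, the average $\mathbb E_j$ of a contract in layer $k\ge1$ puts weight $1-\mu$ on its home and $\mu$ on its own link. A contract in layer 0 puts all its weight on its home. We claim that the common dual $\alpha_k^t$ of layer $k$ satisfies

$$\alpha_0^t=\sigma\min\{t,\Delta\},\qquad\alpha_k^{t+1}=(1-q)\alpha_k^t+q\,\alpha_{k-1}^t\quad(k\ge1).\tag{5}$$

For layer 0, the home price is $\alpha_0^t+\sigma$, which gives the first formula.

For the other layers, consider the solution of (5) started from zero. Its increments $v_k^t$ obey the same recursion and lie in $[0,\sigma]$. Hence $0\le\alpha_{k-1}^t-\alpha_k^t=v_k^t/q$, and no dual exceeds $R$.

At these duals, the home price is $\alpha_k^t$ and the link price is

$$\alpha_k^t+(1-1/D)(\alpha_{k-1}^t-\alpha_k^t)=\alpha_k^t+v_k^t/\mu .$$

These formulas are valid because $v_k^t/\mu\le\sigma/\mu\le1$, so none of the positive parts involved is truncated. Averaging the two prices gives (5). The same calculation shows that a contract with $v_k^t>0$ is below its cap and has relative delivery $1-v_k^t$.

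Let $H$ be a sum of $L$ independent geometric variables on $\{1,2,\dots\}$ with success probability $q$. Solving the recursion for the increments gives

$$v_L^t=\sigma\Pr[t-\Delta<H\le t].$$

We have $\mathbb EH=L/q$ and $\operatorname{Var}H=L(1-q)/q^2$, where $n/D-2\le L\le n/D$.

- In the first case, $q=4\sqrt n/\Delta$. So $\mathbb EH\ge\sqrt n\Delta/16$ and $\operatorname{Var}H\le\Delta^2/32$.
- In the second case, $n/D\ge\sqrt n\Delta/16\ge4$. So $\mathbb EH\ge\sqrt n\Delta/32$ and $\operatorname{Var}H\le4n/D^2\le\Delta^2/16$.

Let $T=\lfloor\mathbb EH+\Delta/2\rfloor$. Then $T\ge\sqrt n\Delta/32\ge R\sqrt n/(128\varepsilon)$. Chebyshev's inequality gives $v_L^T\ge3\sigma/4>\varepsilon$.

The maximum speed is nonincreasing. Hence at every time $t\le T$, some contract is below its cap and has relative delivery less than $1-\varepsilon$. ∎

**Proof of Theorem 4.** Put

$$\sigma=4\varepsilon,\qquad\Delta=\lceil R/\sigma\rceil,\qquad k=\lfloor(n-2)/2\rfloor,\qquad T=k\Delta,\qquad V=4\sigma T .$$

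Then $T\ge nR/(16\varepsilon)$ and $1\le V\le4nR$.

Two *drivers* share an impression of supply 1. Each has priority $V$, penalty $V$, and target $\theta=1/(2(1-\sigma/V))\in[1/2,4/7]$.

For $\ell=1,\dots,k$, put $t_\ell=(\ell-1)\Delta-1$ and add an impression of supply $\gamma$. It is eligible for three contracts:

- the first driver;
- a new *filler* with priority $V$, penalty $\gamma$, and target $\theta_\ell'=1-\theta(1+\sigma t_\ell/V)\in[2/7,1/2]$;
- a new *small* contract with priority 1, penalty $R$, and target $\gamma$.

In the limit, both drivers have dual $\sigma t\le V/4$ for $t\le T$, and the fillers have dual 0. For $t<T$, the price of the $\ell$-th added impression is

$$\beta^t=\sigma_\ell(t-t_\ell)_+,\qquad\text{where }\ \sigma_\ell=\frac{\sigma\theta}{\theta+\theta_\ell'}\in[\sigma/2,\sigma].$$

Its small contract updates by $\alpha^{t+1}=\min\{R,\beta^t\}$. So for $t_\ell<t\le t_\ell+\Delta$, that contract has dual $\sigma_\ell(t-1-t_\ell)<R$ and relative delivery $1-\sigma_\ell\le1-2\varepsilon$. As $\ell$ ranges from 1 to $k$, these intervals cover every time $t=0,\dots,T-1$. ∎
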